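\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\title{On the expansion forced by the parameters of a stabilizer code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baspin showed that every connectivity graph of an $[[n,k,d]]$ stabilizer code contains $\tilde\Omega(\sqrt{k/n})$-expanders, each of size $\Omega(d)$ and together of size $\Omega(k)$. We prove a sequence of bounds of this kind, one for each fixed $j\ge1$. The first recovers Baspin's. The second gives expansion $\tilde\Omega(\max\{(k/(nd))^{1/4},n^{-1/3}\})$, which is polynomially larger than the earlier bounds whenever $n$ is polynomially larger than both $kd$ and $d^{3/2}$. For $n/k\le d^{O(1)}$, we construct LDPC codes showing that the best bound in the sequence is optimal up to a polylogarithmic factor. We also prove the bound $\Omega(\sqrt{k/n}/\log(1+\sqrt{nk}/d))$, and show that it is optimal up to a constant for constant rate and $n^{\Omega(1)}\le d=o(n)$. In particular, the logarithm-free bound that Baspin proposed is false.
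\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A stabilizer code on $n$ qubits is specified by a list of commuting Pauli operators, its \emph{checks}. It has parameters $[[n,k,d]]$ if the space fixed by the checks has dimension $2^k$ and the lightest nontrivial logical operator has weight $d$. We always assume $k\ge1$. The \emph{connectivity graph} $G=(V,E)$ joins two qubits whenever some check acts on both. A family of codes is LDPC if checks have bounded weight and qubits lie in boundedly many checks. Writing $e(U,W)$ for the number of edges between $U$ and $W$, the \emph{expansion} of a set $K\subset V$ is
\[
h(K)=\min_{U\subset K,\ 0<|U|\le |K|/2}\frac{e(U,K\setminus U)}{|U|},
\]
with $\min\emptyset=\infty$. We call $K$ an \emph{$\epsilon$-expander} if $h(K)\ge\epsilon$. Logarithms are in base $2$, and $\tilde\Omega$ hides powers of $\log n$.

How well connected must $G$ be to carry a code with given parameters? For codes local in $D$ Euclidean dimensions, the BPT bounds give $d=O(n^{1-1/D})$ and $kd^{2/(D-1)}=O(n)$ \cite{BT,BPT}. Later bounds replace Euclidean space by a hypothesis on separators of all sizes \cite{BK1,BGKL}, or on the growth of balls \cite{B25,LD}. One can instead ask what \emph{every} connectivity graph must contain. Baspin and Krishna \cite{BK2} found an $\Omega(d/n)$-expander on $\Omega(d)$ vertices, and Baspin proved the following.

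\begin{theorem*}[\cite{B23}]
Every connectivity graph of an $[[n,k,d]]$ stabilizer code contains $\tilde\Omega(\sqrt{k/n})$-expanders $K_i$ with $|K_i|\ge d/3$ and $\sum_i|K_i|\ge k/2$.
\end{theorem*}

To our knowledge these are still the best general bounds on the expansion. They say nothing for the parameters of the surface code, since every connected set of $d$ vertices is a $1/d$-expander. It was also proposed in \cite{B23} that $\tilde\Omega$ could be replaced by $\Omega$.

In this paper we improve the power of $n$. For $j\ge1$ let $t_j=j(j+1)/2$ and
\[
\epsilon_j=\frac1d\max\left\{\Big(\frac{kd^{j+1}}{n}\Big)^{1/(t_j+1)},\ \Big(\frac{d^{j+1}}{n}\Big)^{1/t_j}\right\}.
\]
The first two values are
\[
\epsilon_1=\max\Big\{\sqrt{\frac kn},\ \frac dn\Big\},\qquad
\epsilon_2=\max\Big\{\Big(\frac{k}{nd}\Big)^{1/4},\ n^{-1/3}\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $G$ be a connectivity graph of an $[[n,k,d]]$ stabilizer code, not necessarily LDPC, and let $j\ge1$. There are disjoint sets $K_i\subset V$ with
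\[
\sum_i|K_i|\ge\frac{k}{2^{j+3}},\qquad |K_i|\ge d,\qquad h(K_i)\ge\frac{\epsilon_j}{150\log(1+n/d)}.
\]
\end{theorem}

The case $j=1$ contains Baspin's theorem. If $\xi=n/\max\{kd,d^{3/2}\}$ exceeds $1$, then $\epsilon_2\ge\xi^{1/4}\epsilon_1$. For example, for $[[n,1,\sqrt n]]$ codes the guaranteed expansion rises from $n^{-1/2}$ to $\tilde\Omega(n^{-1/3})$. For the bound $\sqrt{k/n}$ itself, we can reduce the logarithm further.

\begin{theorem}\label{thm:log}
Every connectivity graph of an $[[n,k,d]]$ stabilizer code contains disjoint sets $K_i$ with
\[
\sum_i|K_i|\ge\frac k{16},\qquad |K_i|\ge d,\qquad h(K_i)\ge\frac{\sqrt{k/n}}{300\log(1+\sqrt{nk}/d)}.
\]
\end{theorem}

So the logarithm-free bound holds whenever $d=\Omega(\sqrt{nk})$. Both theorems have converses.

\begin{theorem}\label{thm:converse}
Fix $A>0$. Let $1\le k\le n$ and $2\le d\le n$ satisfy $n/k\le d^A$. Then $\epsilon_*=\max_j\epsilon_j$ is attained at some $j\le2A+1$. There is a CSS LDPC code with $O(n)$ qubits, at least $k$ logical qubits and distance at least $d$, in which every set $K$ of at least two qubits satisfies
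\[
h(K)=O\Big(\Big(1+\frac{d}{|K|}\Big)\,\epsilon_*\log^j(2d)\Big).
\]
The implied constants and the LDPC bounds depend only on $A$.
\end{theorem}

\begin{theorem}\label{thm:converse-log}
Fix $\delta>0$, and let $d=d(n)$ satisfy $n^\delta\le d=o(n)$. For large $n$ there are CSS LDPC codes with $\Theta(n)$ qubits, $\Theta(n)$ logical qubits and distance at least $d$, in which every set of $\Omega(d)$ qubits has expansion $O(1/\log(n/d))$.
\end{theorem}

For $n/k\le d^{O(1)}$, Theorems \ref{thm:main} and \ref{thm:converse} identify the expansion forced on sets of size $\Omega(d)$: it is $\epsilon_*$, up to a polylogarithmic factor. Theorem \ref{thm:converse-log} refutes the logarithm-free bound in general. It also gives a negative answer to the first open question of \cite{B23}, because a lossless version of the expansion concentration lemma there would imply that bound.

The main new tool is a coarse-graining lemma (Lemma \ref{lem:coarse}). Earlier arguments partition the graph, partition the resulting boundary, and stop. We keep track of which checks cease to commute when truncated to the boundary, and this allows the step to be repeated. The other ingredients build on the following work.

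\begin{enumerate}
\item The partition in Section \ref{sec:partition} combines the boundary-linked decompositions of \cite{GRST} with the uncrossing argument of \cite{LM}. It bounds the boundary of each part separately. This is what the second open question of \cite{B23} asks for, and we obtain it for graphs without large expanders.
\item Lemma \ref{lem:large} adapts the recursive use of the expansion lemma in \cite[Lemma 3.5]{BGKL}.
\item Section \ref{sec:converse} uses the subdivision of a code along a square complex \cite{LWH,LLH}; see also \cite{Por,WB}. We replace the uniform grid on each square by one with a coarse centre, and we iterate.
\item Subgraphs of the hypercube \cite{MS} and $\F_2$-covers \cite{AGS} are known sources of graphs without expanding subgraphs. Section \ref{sec:converse-log} builds codes on covers of this type.
\end{enumerate}

\subsection{Open questions}

\begin{enumerate}
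\item Can the factor $2^{-j}$ in Theorem \ref{thm:main} be removed? It matters only when $n/k$ is superpolynomial in $d$.
\item What is the correct logarithmic factor when the rate tends to zero?
\item Does Theorem \ref{thm:main} extend to commuting projector codes?
\end{enumerate}

\section{Partitioning graphs without large expanders}\label{sec:partition}

In this section $G=(V,E)$ is any graph, and $\partial U$ is the set of edges leaving $U$.

\begin{definition}
A graph is \emph{$(m,\epsilon)$-free} if it contains no $\epsilon$-expander on at least $m$ vertices.
\end{definition}

This property passes to induced subgraphs, and it is preserved when $m$ increases.

\begin{theorem}\label{thm:partition}
Let $G$ be $(m,\epsilon)$-free, let $\lambda\ge\max\{1,\log(1+|V|/m)\}$, and suppose that $\theta=68\epsilon\lambda$ is at most $1$. Then $V$ has a partition into parts $P$ with
\[
|P|<m,\qquad |\partial P|\le\theta m,\qquad \sum_P|\partial P|\le\theta|V|.
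\]
\end{theorem}

We keep these hypotheses throughout the section.

\subsection{Linked parts}

Put $\alpha=1/(16\lambda)$. For $U\subset W\subset V$ let
\[
\mu_W(U)=2\epsilon|U|+\alpha\, e(U,V\setminus W),\qquad \mu(W)=\mu_W(W)=2\epsilon|W|+\alpha|\partial W|.
\]
Call $W$ \emph{light} if $\mu(W)<2\epsilon m$. Call it \emph{linked} if $e(U,W\setminus U)\ge\min\{\mu_W(U),\mu_W(W\setminus U)\}$ for all $U\subset W$.

\begin{lemma}\label{lem:linked}
There is a partition of $V$ into parts $Q$, each light or linked, with $\sum_Q|\partial Q|\le32\epsilon\lambda|V|$.
\end{lemma}

\begin{proof}
Start from $\{V\}$. While some part $W$ is neither light nor linked, split it as $U\sqcup U'$ with
\[
e(U,U')<a:=\mu_W(U)\le\mu_W(U').
\]
Write $y=\mu(W)$. Then $a\le\mu(U)\le0.6y$, $\mu(U')\le y$, and $\mu(U)+\mu(U')\le y+2\alpha a$. In particular, no part ever has weight above $\mu(V)=2\epsilon|V|$.

Let $g(y)=\lambda+\log(1+y/(2\epsilon m))$, so that $\lambda\le g\le2\lambda$ on all weights that occur. Since $y\ge2\epsilon m$, we have $g(\mu(U))\le g(y)-\log(2/1.6)\le g(y)-0.3$. Hence
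\[
\mu(U)g(\mu(U))+\mu(U')g(\mu(U'))\le(y+2\alpha a)g(y)-0.3a\le yg(y).
\]
So the sum of $\mu(W)g(\mu(W))$ over the parts never increases, and the final partition has $\sum_Q\mu(Q)\le2\mu(V)$. This says that $\alpha\sum_Q|\partial Q|\le2\epsilon|V|$.
\end{proof}

\subsection{Controlling the boundary of each part}

A linked part may have a large boundary. We show that it can then be enlarged until its boundary is small, since otherwise it would grow into a large expander.

\begin{lemma}\label{lem:grow}
Every light or linked set $Q$ lies in a set $X$ with $|X|<m$ and $|\partial X|\le\min\{|\partial Q|,\theta m\}$.
\end{lemma}

\begin{proof}
If $Q$ is light, take $X=Q$. Suppose that $Q$ is linked, and let $c=\lfloor2/\theta\rfloor\ge1/\theta$. Call $Y\subset V\setminus Q$ \emph{supplied} if $G[Q\cup Y]$ has an integer flow, of at most $c$ units along each edge, in which every vertex of $Y$ has net inflow $1$. The empty set is supplied. Take a maximal supplied set $Y$ with such a flow, and put $K=Q\cup Y$.

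We claim that $K$ is an $\epsilon$-expander. Let $U\subset K$ and $x=e(U,K\setminus U)$. Passing to the complement if necessary, assume that $\mu_Q(U\cap Q)\le\mu_Q(Q\setminus U)$. Linkedness gives
\[
|U\cap Q|\le\frac{x}{2\epsilon},\qquad e(U\cap Q,V\setminus Q)\le16\lambda x.
\]
Flow enters $U\cap Y$ only from $K\setminus U$ or from $U\cap Q$. Thus $|U\cap Y|\le c(x+16\lambda x)\le17c\lambda x\le x/(2\epsilon)$. So $x\ge\epsilon|U|$, which proves the claim. It follows that $|K|<m$.

Let $X$ be the set of vertices reachable from $Q$ inside $K$ along edges with positive residual capacity. If $X$ had a neighbour $v\notin K$, we could send one more unit to $v$, contradicting maximality. So every edge of $\partial X$ ends in $K\setminus X\subset Y$ and carries $c$ units outwards. Therefore $c|\partial X|=|K\setminus X|\le|Y|$. Finally $|Y|<m$, and $|Y|\le c|\partial Q|$ because $|Y|$ is the net flow out of $Q$.
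\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:partition}]
Enlarge each part from Lemma \ref{lem:linked} using Lemma \ref{lem:grow}. The resulting sets cover $V$ and satisfy all three bounds, but they may overlap. Any two sets satisfy
\[
|\partial(X\setminus X')|+|\partial(X'\setminus X)|\le|\partial X|+|\partial X'|,
\]
as one checks edge by edge. So if $X$ and $X'$ overlap, their intersection can be removed from one of them without increasing its boundary. This preserves the cover and decreases the sum of the sizes. Repeating it gives a partition.
\end{proof}

\section{Expanders in connectivity graphs}\label{sec:codes}

We view Pauli operators modulo phase as vectors in $\F_2^{2n}$, with commutation form $\langle\cdot,\cdot\rangle$. Let $\Gamma$ be the list of checks, $\cS$ their span, and $\cN=\cS^\perp$. Write $\cN(U)$ for the elements of $\cN$ supported in $U$. The set $U$ is \emph{correctable} if $\cN(U)\subset\cS$. We use the following standard facts; see \cite[Lemma 1]{BT} and \cite[Lemma 2.3]{BGKL}.

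\begin{lemma}\label{lem:standard}
Sets of fewer than $d$ qubits are correctable, as are subsets of correctable sets. Moreover:
\begin{enumerate}
\item \emph{(Union)} A union of disjoint, pairwise non-adjacent correctable sets is correctable.
\item \emph{(Cleaning)} If $U$ is correctable, every element of $\cN$ agrees on $U$ with an element of $\cS$.
\item \emph{(Expansion)} If $U$ and $T$ are correctable and $T$ contains all neighbours of $U$ outside $U$, then $U\cup T$ is correctable.
\end{enumerate}
\end{lemma}

We measure the logical information in a set $S$ by the rank $\rho(S)$ of the commutation form on $\cN(S)$. Thus $\rho(V)=2k$, and $\rho(S)=0$ if $|S|<d$. Passing to a subspace of codimension $s$ lowers the rank of a form by at most $2s$. Also, for $T\subset S$,
\begin{equation}\label{eq:bpt}
S\setminus T\text{ correctable}\quad\Longrightarrow\quad\rho(S)\le2|T|.
\end{equation}
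Indeed, the elements of $\cN(S)$ vanishing on $T$ form a subspace of codimension at most $2|T|$. They lie in $\cS$, and hence in the radical of the form.

\subsection{Coarse-graining}

Write $g|_S$ for the truncation of a check $g$ to $S$. Let $M_S$ be the $\Gamma\times\Gamma$ matrix with entries $\langle g|_S,g'|_S\rangle$. We identify a graph on $\Gamma$ with its adjacency matrix over $\F_2$.

\begin{definition}
A \emph{skeleton} for $S$ is a subgraph $B$ of $M_S$ with vertex set $\Gamma$. Its \emph{defect} is the rank of $M_S+B$. A \emph{cluster} is a component of $B$ with at least one edge, and its \emph{footprint} is the union of the supports of its truncated checks. For $v\in S$, let $\operatorname{st}(v)$ be the union of $\{v\}$ and all footprints containing $v$. The \emph{width} of $B$ is $\max_v|\operatorname{st}(v)|$.
\end{definition}

Footprints are connected in $G[S]$, because supports of checks are cliques and anticommuting operators overlap.

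As an example, let $S$ be a mesh of thick lines in a surface code, and let $B=M_S$. The footprints then run along the holes of the mesh. The next lemma passes to a coarser mesh, with no geometry assumed. The defect will allow us to discard expanders that have already been found.

\begin{lemma}[Coarse-graining]\label{lem:coarse}
Let $S$ have a skeleton of width at most $b$ and defect at most $r$. Partition $S$ into parts of fewer than $d$ vertices, and let $T$ be the set of endpoints of edges between different parts. Suppose that each part contains at most $w$ vertices of $T$. Then there is $S'\subset S$ with
\[
|S'|\le b|T|,\qquad\rho(S')\ge\rho(S)-4r,
\]
which has a skeleton of width at most $(w+1)b$ and defect at most $2r$.
\end{lemma}

\begin{proof}
Let $B$ be the skeleton, and put $N=M_S+B$. Call a cluster \emph{cut} if its footprint meets $T$, and let $\Gamma_0$ be the set of checks in cut clusters. Take $S'=\bigcup_{v\in T}\operatorname{st}(v)$, so that $|S'|\le b|T|$. A cut footprint that meets a part $P$ also meets $T\cap P$, because it is connected. Hence
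\begin{equation}\label{eq:part}
|S'\cap P|\le wb\quad\text{for every part }P.
\end{equation}

\emph{Moving the logical operators.} The set $S\setminus T$ is correctable by the union property. By cleaning, for each $\ell\in\cN(S)$ we can choose $x\in\F_2^\Gamma$, linearly in $\ell$, such that
\[
u=\ell+\sum_g x_g\,g|_S
\]
is supported in $T$. Let $y$ agree with $x$ outside $\Gamma_0$ and vanish on $\Gamma_0$. Then
\[
\ell'=\ell+\sum_g y_g\,g|_S=u+\sum_{g\in\Gamma_0}x_g\,g|_S
\]
is supported in $S'$. The syndromes of $u$ and $\ell'$ are $M_Sx$ and $M_Sy$.

Restrict to those $\ell$ for which $Nx=Ny=0$. They form a subspace of codimension at most $2r$. For such $\ell$, the vector $Bx$ is the syndrome of $u$. It vanishes on the uncut clusters, whose checks miss $T$. Since $B$ is block diagonal, $By$ equals $Bx$ on the uncut clusters and is zero elsewhere. Thus $M_Sy=By=0$, and $\ell'\in\cN(S')$.

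Truncated checks commute with all of $\cN(S)$, and $\ell$ and $\ell'$ both lie in $\cN(S)$. So $\langle\ell_1',\ell_2'\rangle=\langle\ell_1,\ell_2'\rangle=\langle\ell_1,\ell_2\rangle$ on this subspace. This gives $\rho(S')\ge\rho(S)-4r$.

\emph{The new skeleton.} Let $\Gamma_1$ consist of the checks $g\notin\Gamma_0$ for which $g|_S$ is supported in a single part. Any other check is in $\Gamma_0$ or meets two parts, and in the second case $g|_S$ is supported in $T$. So $g|_S=g|_{S'}$ for all $g\notin\Gamma_1$, and the matrices $M_S$ and $M_{S'}$ agree outside $\Gamma_1\times\Gamma_1$.

Define $B'$ to equal $M_{S'}$ on $\Gamma_1\times\Gamma_1$ and $B$ elsewhere. This is a skeleton for $S'$. The matrix $M_{S'}+B'$ is $N$ with its $\Gamma_1\times\Gamma_1$ block set to zero, so its rank is at most $2r$.

An uncut footprint is connected and avoids $T$, so it lies in one part. Hence all uncut clusters lie in $\Gamma_1$. Each cluster of $B'$ is therefore either a cut cluster of $B$, with the same footprint, or a subset of $\Gamma_1$. In the second case adjacent checks overlap in $S'$, so the whole footprint lies in one set $S'\cap P$. For $v\in S'\cap P$, the new set $\operatorname{st}(v)$ is thus contained in the union of the old one and $S'\cap P$. By \eqref{eq:part}, it has at most $(w+1)b$ vertices.
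\end{proof}

\subsection{The sequence of bounds}

Define the strictly decreasing function
\begin{equation}\label{eq:F}
F_j(w)=\max\Big\{\frac kw,1\Big\}\frac{d^{j+1}}{w^{t_j}},\qquad w>0.
\end{equation}
Then $w_j=d\epsilon_j$ is the solution of $F_j(w)=n$. Since $F_j(d)\le\max\{k,d\}\le n$, we have $\epsilon_j\le1$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\lambda=\log(1+n/d)$, $\epsilon=\epsilon_j/(150\lambda)$, $\theta=68\epsilon\lambda<1$ and $w=\theta d$. Note that $2w<w_j$. Take a maximal family of disjoint $\epsilon$-expanders, each on at least $d$ vertices, and let $D$ be its union. Suppose for contradiction that $|D|<k/2^{j+3}$.

Let $S_0=V\setminus D$. The graph $G[S_0]$ is $(d,\epsilon)$-free. By Theorem \ref{thm:partition} with $m=d$, every $S\subset S_0$ has a partition as in Lemma \ref{lem:coarse}, with this value of $w$ and with $|T|\le\theta|S|$.

The space $\cN(S_0)$ has codimension at most $2|D|$ in $\cN$, so $\rho(S_0)\ge2k-4|D|$. Since the checks commute, $M_{S_0}=M_D$, and this matrix has rank at most $2|D|$. So the edgeless graph is a skeleton for $S_0$ of width $1$ and defect at most $2|D|$.

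Apply Lemma \ref{lem:coarse} $j$ times. We obtain sets $S_0\supset\dots\supset S_j$, where $S_i$ has a skeleton of width at most $(w+1)^i$ and defect at most $2^{i+1}|D|$. Moreover,
\[
|S_j|\le n\prod_{i=0}^{j-1}\theta(w+1)^i,\qquad
\rho(S_j)\ge2k-4|D|-\sum_{i=0}^{j-1}2^{i+3}|D|>k.
\]
In particular $|S_j|\ge d$. Partition $S_j$ once more. By \eqref{eq:bpt}, $k<2|T|\le2\theta|S_j|$. This also shows that $T\ne\emptyset$, so $w\ge1$ and $w+1\le2w$. Combining these estimates,
\[
\frac d2\max\Big\{\frac kw,1\Big\}\le|S_j|\le n\Big(\frac wd\Big)^j(2w)^{t_j-j}=\frac{n(2w)^{t_j}}{2^jd^j}.
\]
Hence $F_j(2w)\le n$, which contradicts $2w<w_j$.
\end{proof}

\subsection{The logarithmic factor}

\begin{lemma}\label{lem:large}
If the connectivity graph is $(d,\epsilon)$-free, then every set $W$ with $\epsilon|W|+|\partial W|<d$ is correctable.
\end{lemma}

\begin{proof}
We induct on $|W|$, the case $|W|<d$ being immediate. If $|W|\ge d$, write $W=U\sqcup U'$ with $x=e(U,U')<\epsilon\min\{|U|,|U'|\}$. Then
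\[
\epsilon|U|+|\partial U|\le\epsilon|U|+x+|\partial W|\le\epsilon|W|+|\partial W|.
\]
So $U$ is correctable, and likewise $U'$. Let $T$ consist of the vertices of $W$ incident to $\partial U\cup\partial U'$. It is correctable, since $|T|\le|\partial W|+2x<d$. The set $(U\setminus T)\cup(U'\setminus T)$ is correctable by the union property, and its outside neighbours lie in $T$. The expansion property now shows that $W$ is correctable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Let $s=\sqrt{nk}/d$, $\lambda=\log(1+s)$ and $\epsilon=\sqrt{k/n}/(300\lambda)$. If $k\ge d$, then $n/d\le s^2$, so $\log(1+n/d)\le2\lambda$ and Theorem \ref{thm:main} with $j=1$ suffices.

If $k<d$, a single $\epsilon$-expander on at least $d$ vertices is enough. Suppose that there is none. If $s\le1$, then $\lambda\ge s$, so $\epsilon n<d$. Lemma \ref{lem:large} makes $V$ correctable, contradicting $k\ge1$.

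If $s>1$, apply Theorem \ref{thm:partition} with $m=n/s=d\sqrt{n/k}\ge d$. Here $\epsilon\le\theta<\frac14\sqrt{k/n}$. Each part has $\epsilon|P|+|\partial P|\le2\theta m<d$, so it is correctable. Let $S$ be the set of endpoints of edges between parts. Then $V\setminus S$ is correctable, and cleaning gives $\rho(S)=2k$. Since $|S|\le\theta n\le sd$, Theorem \ref{thm:partition} applies to $G[S]$ with $m=d$ and the same $\lambda$. Now \eqref{eq:bpt} gives $2k\le2\theta|S|\le2\theta^2n<2k$, a contradiction.
\end{proof}

\section{Converse to the sequence of bounds}\label{sec:converse}

We prove Theorem \ref{thm:converse} by running the coarse-graining backwards. Given a code, let $\tau(y)$ be the largest value of $1+{}$treewidth over the subgraphs of its connectivity graph with at most $y$ vertices. The following proposition is one step of the construction.

\begin{proposition}\label{prop:subdivide}
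Consider an $[[n,k,d]]$ CSS LDPC code whose distance exceeds its check weights. Let $L\ge1$ be an integer and $R\ge8L$ a power of two. There is an $[[O(nLR),k,\Omega(dL)]]$ CSS LDPC code whose function $\tau'$ satisfies
\[
\tau'(y)=O\Big(\frac yR+L+\tau\big(O(1+y/L)\big)\log R\Big).
\]
All constants, including the new LDPC bounds, depend only on the old LDPC bounds.
\end{proposition}

\subsection{The construction}

\emph{Preparing the code.} Suppose that the truncation of a check to a proper nonempty part of its support commutes with all checks. It is then a stabilizer, and we replace the check by its two parts. Repeat this as long as possible. A qubit that now lies in checks of only one type lies only in checks of weight one, and we delete it together with those checks. These operations do not decrease $k$ or $d$, and they do not increase $\tau$ or the LDPC bounds.

For every $X$-check $x$ and $Z$-check $z$, pair up their common qubits. Each pair $\{q,q'\}$ gives a \emph{square} $(x,q,z,q')$. There are $O(n)$ squares, and every path $x,q,z$ in the Tanner graph lies in exactly one of them. The \emph{link} of a check is the graph on its support whose edges are the pairs of its squares. A component of a link meets every check of the opposite type evenly. By our preparation, all links are therefore connected.

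\emph{The tile.} We use a Whitney-type cellulation of $[0,R]^2$. Starting from the whole square, split a dyadic square of side $s>1$ into four whenever its distance to the boundary is at most $L+s$. A face of side $s>1$ is then at distance more than $L+s$ from the boundary. Since the parent of every face was split,
\begin{equation}\label{eq:whitney}
\text{all points of a face of side $s$ are within distance $L+4s$ of the boundary.}
\end{equation}
So the sides of touching faces differ by a factor less than $4$, and each face has $O(1)$ edges. There are $O(R(L+s)/s^2)$ faces of side $s$, and $O(LR)$ in total.

Place an $X$-check on every vertex, a qubit at the midpoint of every edge, and a $Z$-check at the centre of every face. Draw the vertex--edge and edge--face incidences as straight segments. Put $R'=R-\frac12$. The \emph{tile} is the part of this Tanner graph lying in $[0,R']^2$, with coordinates $(u,v)$. Outside $(L+2,R-L-2)^2$ it is the grid $\frac12\mathbb Z^2$. Its corner $(0,0)$ is an $X$-check, its corner $(R',R')$ is a $Z$-check, and the other two corners are qubits.

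\emph{Gluing.} Take one tile for each square $(x,q,z,q')$, and label its corners accordingly. Identify corners with equal labels, and identify sides with equal pairs of labels. The resulting simple graph is the new Tanner graph. It has bounded degree and $O(nLR)$ nodes.

Every path from an $X$-check through a qubit to a $Z$-check lies in exactly one tile. For a corner qubit this is the defining property of the squares. For another qubit on a side, its neighbours of one type lie on that side, and those of the other type are interior to tiles. Within a tile, an $X$-check and a $Z$-check share zero or two qubits. So the new checks commute.

\subsection{Dimension and distance}

We identify $Z$-type operators with sets of qubits, and call them \emph{cycles} if they commute with all $X$-checks. For an old qubit $q$, let $\Sigma_q$ be the set of new qubits on the sides $qz$, as $z$ ranges over the old $Z$-checks at $q$. For an old $X$-check $x$, let $\cR_x$ be the cell complex formed by the copies of $[0,R-1]^2$ in the tiles at $x$. It contracts to the point $x$.

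The new $X$-checks are the vertices of the disjoint complexes $\cR_x$, and the qubits outside the sets $\Sigma_q$ are their edges. A qubit of $\Sigma_q$ is incident to exactly one vertex of $\cR_x$ for each $x$ at $q$, and to no other $X$-check.

\begin{lemma}\label{lem:homology}
The map $\pi(c)_q=|c\cap\Sigma_q|\bmod2$ induces an isomorphism from the new $Z$-type logical classes to the old ones.
\end{lemma}

\begin{proof}
Summing the $X$-checks of $\cR_x$ shows that $\pi$ takes cycles to cycles. It takes the corner check $z$ to the old check $z$, and all other $Z$-checks to zero. An old cycle, placed on the corner qubits, violates an even number of checks in each $\cR_x$. Joining these by paths gives a preimage that is a cycle.

Now let $c$ be a cycle for which $\pi(c)$ is a stabilizer. By adding corner checks we may assume that $\pi(c)=0$. The non-corner $Z$-checks on the sides $qz$ join the qubits of $\Sigma_q$ into a tree, so we can use them to clear every $\Sigma_q$. What remains is a sum of cycles of the contractible complexes $\cR_x$, and hence a sum of faces.
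\end{proof}

\begin{lemma}\label{lem:distance}
The new code has distance $\Omega(dL)$.
\end{lemma}

\begin{proof}
Let $c$ be a nontrivial cycle. For $t\in\{1,\dots,L\}$, draw the lines $u=R'-t$ and $v=R'-t$ in every tile. A qubit lies on these lines for at most one $t$. Fix $t$ so that they contain at most $|c|/L$ qubits of $c$. Call a tile \emph{clean} if its two lines avoid $c$. All but $O(|c|/L)$ tiles are clean.

Let $a_{qz}$ be the parity of $c$ on the $t$ qubits of the side $qz$ nearest to $z$. In a clean tile $(x,q,z,q')$, summing the $X$-checks with $u,v>R'-t$ gives $a_{qz}=a_{q'z}$. If all tiles at $z$ are clean, then the $a_{qz}$ have a common value $a_z$, because the link of $z$ is connected. For other $z$ put $a_z=0$. By Lemma \ref{lem:homology},
\[
\bar c=\pi(c)+\sum_z a_z\,z
\]
is a nontrivial cycle of the old code.

Suppose that all tiles at all $Z$-checks containing $q$ are clean. Then $\bar c_q$ is the parity of $c$ on the set $\Sigma'_q$ obtained from $\Sigma_q$ by removing the $t$ qubits nearest to each $z$. Fix an old $X$-check $x$ at $q$, and choose coordinates with $q=(R',0)$ in the tiles containing the side $xq$. There is one such tile for each $z$ at $q$. Sum the $X$-checks of these tiles with $u>R'-t$ and $v<R'-t$, counting those on the shared side once. The support of the sum consists of $\Sigma_q'$ and of qubits on the lines. Hence $\bar c_q=0$.

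It follows that $d\le|\bar c|=O(|c|/L)$. For $X$-type operators, apply $(u,v)\mapsto(R'-u,R'-v)$. This exchanges the two types of check and replaces the cellulation by its planar dual. The argument above and Lemma \ref{lem:homology} use only that the tile is a cellulated disc which is a grid within distance $L$ of its sides, so they apply again.
\end{proof}

\subsection{Treewidth}

\begin{proof}[Proof of Proposition \ref{prop:subdivide}]
It remains to bound $\tau'$. It suffices to bound the treewidth of a connected subgraph $H$ of the new Tanner graph with $y$ nodes. Indeed, given a set of qubits, we can add their checks, take a tree decomposition, and replace each check in a bag by its qubits in the set. This costs only constant factors.

First, any union of $O(1)$ tiles has pathwidth $O(L+\log R)$. To see this, sweep it by the lines $u+v=\text{const}$, which are consistent across tiles. Each bag consists of the endpoints of the edges meeting the line. By \eqref{eq:whitney}, the line meets $O(1+L/s)$ faces of side $s$ in each tile, and summing over $s$ gives the bound.

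The \emph{collar} of a tile is the part within distance $L$ of its sides, and the rest is its \emph{core}. Call a tile \emph{heavy} if $H$ has a node in its core. If there are at least two heavy tiles, then $H$ crosses the collar of each, using at least $L$ interior nodes. So there are at most $1+y/L$ heavy tiles.

For $a\in(\mathbb Z+\frac14)\cap[R/4,3R/4]$, cut every tile along $u=a$ and $v=a$. This divides the nodes into regions $B_o$, one for each old qubit or check $o$, formed by the rectangles with corner $o$. An edge with an endpoint in a collar is cut for at most one $a$. Fix $a$ so that $O(y/R)$ such edges of $H$ are cut. We delete these edges, and add their endpoints to every bag at the end.

The remaining cut edges of $H$ lie in the cores of heavy tiles. Call their endpoints \emph{ports}. On a cutting line, the points whose distance to the boundary of $[0,R]^2$ lies in $[L,L+4s]$ form $O(1)$ segments of length $O(s)$. This is trivial for $s\ge R/32$, and otherwise it follows from $L+4s<R/4$. By \eqref{eq:whitney}, the line meets $O(1)$ faces of each side length in the core. So each tile has $O(\log R)$ ports.

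Take a tree decomposition of the old connectivity graph induced on the qubit corners of the heavy tiles, with bags of size at most $\tau(2+2y/L)$. Replace each qubit in a bag by the ports of all tiles at that qubit. The two qubit corners of a tile are adjacent, so the bags containing a given port form a subtree. These bags cover all remaining cut edges.

For each old node $o$, some bag contains the ports of all tiles at $o$. When $o$ is a check, this holds because its support is a clique. Attach to that bag a path decomposition of $H\cap B_o$, with those ports added to every bag of the path. As $B_o$ lies in $O(1)$ tiles, these bags have size $O(L+\log R)$. We obtain a tree decomposition of $H$ with bags of size $O(y/R+L+\tau(2+2y/L)\log R)$.
\end{proof}

\subsection{Iterating the construction}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Since $d\ge2$, we have $w_j>1$ for large $j$, and $w_j\to1$. So some $w=w_j>1$ is largest. By \eqref{eq:F}, $F_{i+1}(w)=F_i(w)\,d/w^{i+1}$. Maximality gives $F_i(w)\le n=F_j(w)$ for all $i\ge1$. Taking $i=j\pm1$, and using $w_1\le d$ when $j=1$, we get
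\[
w^j\le d\le w^{j+1}.
\]
Consequently $n\ge kd^{j+1}/w^{t_j+1}\ge kd^{(j-1)/2}$, and so $j\le2A+1$.

There are CSS LDPC codes with constant rate and linear distance, at a sequence of lengths with bounded consecutive ratios \cite{PK,LZ}. Start with $\lceil k/w\rceil$ disjoint copies of such a code of length $\Theta(Cw)$, where $C$ is a large constant depending on $A$. This code has length $O(\max\{k,w\})$, at least $k$ logical qubits, distance $\Omega(Cw)$, and $\tau_0(y)=O(w)$.

Put $d_0=w$, and $d_i=d/w^{j-i}$ for $1\le i\le j$. Then $d_i\ge w$ and $1\le d_i/d_{i-1}\le w$. For $i=1,\dots,j$, apply Proposition \ref{prop:subdivide} with
\[
L_i=\lceil d_i/d_{i-1}\rceil,\qquad R_i=\Theta(d_i/w).
\]
We can take $R_i$ to be a power of two at least $8L_i$, since $d_{i-1}\ge w$. After step $i$ the distance is $\Omega(Cd_i)$. For large $C$, the distance therefore exceeds the check weights at every step, and it ends at $d$ or more. The final length is
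\[
O\Big(\max\{k,w\}\prod_{i=1}^jL_iR_i\Big)=O\Big(\max\{k,w\}\cdot\frac dw\cdot\frac{d^j}{w^{t_j}}\Big)=O(F_j(w))=O(n).
\]
We have $y/R_i=O(wy/d_i)$, $L_i=O(w)$ and $L_id_{i-1}\ge d_i$. Induction on $i$ then gives
\[
\tau_i(y)=O\big(w(1+y/d_i)\log^i(2d)\big).
\]
A set $K$ of qubits in the final code can thus be broken into components of size at most $|K|/2$ by deleting at most $\tau_j(|K|)$ vertices. Since the degrees are bounded, summing the boundaries of these components gives $h(K)=O(\tau_j(|K|)/|K|)$. As $w/d=\epsilon_*$, this is the stated bound.
\end{proof}

\section{Converse to the logarithmic factor at constant rate}\label{sec:converse-log}

We now prove Theorem \ref{thm:converse-log}. We will label the qubits by points of a hypercube, so that neighbours have close labels. A set with large expansion must concentrate in a small Hamming ball, and we arrange that such balls contain only small connected sets. We use two further published results.

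\begin{enumerate}
\item For a suitable constant $\Delta$, there are $\Delta$-regular graphs $X$ on $N$ vertices with girth at least $\frac23\log_\Delta N$, for a sequence of $N$ with bounded consecutive ratios. For a fixed local code of rate at least $2/3$, the Tanner code with bits on the edges of $X$ has distance $\Omega(N)$ \cite{LPS,SS}.
\item Tensor the chain complex of a CSS code with a full-rank parity-check matrix of a classical $[n',k',d']$ code. This gives a CSS code with $k'$ times as many logical qubits, in which a chosen one of the two distances is multiplied by $d'$ and the other is unchanged \cite[Eqs.\ (13) and (15)]{ZP}. Its Tanner graph is a subgraph of the Cartesian product of the two Tanner graphs.
\end{enumerate}

Decreasing $\delta$ only weakens the hypothesis, so we assume that $2\Delta^{21}\delta^{1/4}<1$. Put $\nu=n/d$, which tends to infinity. Choose $X$ with $N=\Theta(\nu^\delta)$, and choose an integer $J$ such that $M=N2^J$ satisfies $M^2=\Theta(\nu\sqrt N)$. Let $r=\lfloor\frac1{10}\log_\Delta N\rfloor=\Theta(\log\nu)$. For large $n$ we have $J\ge\frac14\log\nu$, $r/J\le\delta$ and $N\le\Delta^{20r}$.

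A colouring of the edges of $X$ with $J$ colours defines a cover $\tilde X$ on $V(X)\times\F_2^J$. An edge $vv'$ of colour $i$ lifts to the edges from $(v,p)$ to $(v',p+e_i)$. We call $p$ the \emph{label} of $(v,p)$.

\begin{lemma}\label{lem:cover}
For some colouring, every connected subgraph of $\tilde X$ whose labels are pairwise within Hamming distance $r/2$ has at most $N^{1/10}$ vertices.
\end{lemma}

\begin{proof}
Colour the edges independently and uniformly. Fix a path of length $r$ in $X$. If the labels at the ends of its lift are within distance $r/2$, then at least $r/4$ of its edges repeat an earlier colour. This has probability at most $2^r\delta^{r/4}$. There are at most $N\Delta^r\le\Delta^{21r}$ such paths, so for some colouring it happens for none of them.

The girth of $X$ exceeds $r$, so a path of length $r$ in $\tilde X$ projects to a path in $X$. A subgraph as in the statement therefore has no path of length $r$, and has at most $\Delta^r\le N^{1/10}$ vertices.
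\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse-log}]
Pull the Tanner code on $X$ back to $\tilde X$, and discard redundant checks. The resulting classical LDPC code has length $\Theta(M)$ and rate at least $1/3$. Its distance is still $\Omega(N)$. To see this, write the cover as a tower of double covers, and let $c$ be a nonzero codeword on one of them. Summing over fibres gives a codeword of weight at most $|c|$ on the level below. If that sum is zero, then $c$ is constant on fibres, and so it descends to a nonzero codeword.

Take a CSS LDPC code with constant rate, linear distance and length $t=\Theta(d/\sqrt N)$. This is possible since $d\ge\nu^\delta$. Tensor it twice with the classical code, once for each distance. We get an LDPC code with $\Theta(tM^2)=\Theta(n)$ physical and logical qubits. Its distance is $\Omega(tN)$, which exceeds $d$ for large $n$.

In the classical code, assign each check to its vertex and each bit to an endpoint of its edge. Each node $q$ of the product Tanner graph then receives a pair of vertices of $\tilde X$, and hence a label $f(q)\in\F_2^{2J}$. Each pair is assigned to $O(t)$ nodes. Labels change in at most one coordinate along a Tanner edge, and so in at most two along an edge of the connectivity graph.

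Consider a connected set of qubits whose labels lie in a ball of radius $r/4-1$. Together with its checks, it has a connected image in each copy of $\tilde X$, with labels pairwise within distance $r/2$. By Lemma \ref{lem:cover}, it has at most $\sigma=O(tN^{1/5})=o(d)$ qubits.

Now let $|K|\ge2\sigma$. Let $p$ be the coordinatewise majority of the labels in $K$, and let $\phi(q)$ be the distance from $f(q)$ to $p$. Each coordinate cuts $K$ in two, and each edge crosses at most two of these cuts. Summing over coordinates gives
\[
h(K)\sum_{q\in K}\phi(q)=O(|K|).
\]
If at least half of $K$ has $\phi\ge r/8$, it follows that $h(K)=O(1/r)$.

Otherwise, let $K_s=\{q\in K:\phi(q)\le s\}$ for integers $s\in[r/8,r/4-1]$. Each of these sets contains at least half of $K$. An edge leaves at most two of them, so $e(K_s,K\setminus K_s)=O(|K|/r)$ for some $s$. Every component of $K_s$ has at most $\sigma\le|K|/2$ vertices. Summing over these components gives $h(K)|K_s|\le e(K_s,K\setminus K_s)$. In both cases $h(K)=O(1/r)=O(1/\log(n/d))$.
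\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BT} S.~Bravyi and B.~Terhal. A no-go theorem for a two-dimensional self-correcting quantum memory based on stabilizer codes. \emph{New J. Phys.} 11, 043029 (2009).
\bibitem{BPT} S.~Bravyi, D.~Poulin and B.~Terhal. Tradeoffs for reliable quantum information storage in 2D systems. \emph{Phys. Rev. Lett.} 104, 050503 (2010).
\bibitem{BK1} N.~Baspin and A.~Krishna. Connectivity constrains quantum codes. \emph{Quantum} 6, 711 (2022).
\bibitem{BGKL} N.~Baspin, V.~Guruswami, A.~Krishna and R.~Li. Improved rate-distance trade-offs for quantum codes with restricted connectivity. arXiv:2307.03283.
\bibitem{B25} N.~Baspin. Stabilizer codes of less than two dimensions have constant distance. arXiv:2503.17655.
\bibitem{LD} Y.~Lu and X.~Ding. Saturating intrinsic geometry constraints of quantum codes. arXiv:2612.02388.
\bibitem{BK2} N.~Baspin and A.~Krishna. Quantifying nonlocality: how outperforming local quantum codes is expensive. \emph{Phys. Rev. Lett.} 129, 050505 (2022).
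\bibitem{B23} N.~Baspin. On combinatorial structures in linear codes. arXiv:2309.16411.
\bibitem{GRST} G.~Goranci, H.~R\"acke, T.~Saranurak and Z.~Tan. The expander hierarchy and its applications to dynamic graph algorithms. \emph{SODA} 2021. arXiv:2005.02369.
\bibitem{LM} D.~Lokshtanov and D.~Marx. Clustering with local restrictions. \emph{Inf. Comput.} 222 (2013).
\bibitem{LWH} T.-C.~Lin, A.~Wills and M.-H.~Hsieh. Geometrically local quantum and classical codes from subdivision. arXiv:2309.16104.
\bibitem{LLH} X.~Li, T.-C.~Lin and M.-H.~Hsieh. Transform arbitrary good quantum LDPC codes into good geometrically local codes in any dimension. arXiv:2408.01769.
\bibitem{Por} E.~Portnoy. Local quantum codes from subdivided manifolds. arXiv:2303.06755.
\bibitem{WB} D.~J.~Williamson and N.~Baspin. Layer codes. \emph{Nat. Commun.} 15 (2024).
\bibitem{MS} G.~Moshkovitz and A.~Shapira. Decomposing a graph into expanding subgraphs. arXiv:1502.00409.
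\bibitem{AGS} G.~Arzhantseva, E.~Guentner and J.~\v{S}pakula. Coarse non-amenability and coarse embeddings. \emph{Geom. Funct. Anal.} 22 (2012).
\bibitem{PK} P.~Panteleev and G.~Kalachev. Asymptotically good quantum and locally testable classical LDPC codes. \emph{STOC} 2022.
\bibitem{LZ} A.~Leverrier and G.~Z\'emor. Quantum Tanner codes. \emph{FOCS} 2022.
\bibitem{LPS} A.~Lubotzky, R.~Phillips and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica} 8 (1988).
\bibitem{SS} M.~Sipser and D.~Spielman. Expander codes. \emph{IEEE Trans. Inf. Theory} 42 (1996).
\bibitem{ZP} W.~Zeng and L.~P.~Pryadko. Higher-dimensional quantum hypergraph-product codes. arXiv:1810.01519.
\end{thebibliography}

\end{document}
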